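# Pooling in Discriminant Analysis: The Sample Size Needed to Reach the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract—This paper determines how much a Gaussian classifier can gain by pooling covariance information across classes. The covariances are assumed to be diagonal in a common, unknown and possibly oblique basis, which is automatic for two classes. No sparsity, spikes or eigenvalue gaps are assumed. We show that the training size needed to approach the Bayes error is governed by an inverse-square sum over the joint spectrum. For one arbitrary class accompanied by generic ones in dimension $p$, this size is of order $p^2$, $p^{3/2}$, $p\log p$ and $p$ with two, three, four and at least five classes. The lower bound holds for all classifiers. The upper bound is attained in polynomial time by pooling the sample covariances with anticommuting matrix weights. In the double asymptotic regime, a randomly oriented covariance difference of bounded Frobenius norm is therefore invisible to every classifier when there are at most four classes, but can be exploited when there are five. It stays invisible to regularized discriminant analysis whatever the number of classes.**

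## I. Introduction

Quadratic discriminant analysis estimates one covariance matrix per class, and becomes unreliable when the dimension $p$ is comparable to the training size $N$. Regularized discriminant analysis (RDA) [1] reduces the noise by pooling: it combines each sample covariance with those of the other classes and with the identity. Yang *et al.* [2], following [3], computed the limiting error of binary RDA when $N$ and $p$ grow proportionally. Their covariances differ in about $\sqrt p$ directions, and they observe that RDA makes no use of a difference with $\|\Sigma_0-\Sigma_1\|_F=O(1)$. Yet such a difference can make the Bayes error arbitrarily small. This raises the question behind RDA: can some form of pooling recover the Bayes error, and from how many samples?

Pooling requires the classes to share something. The classical model is that of common components [4], used for discrimination in [5] and, in its oblique form, for speech recognition [6]. Its error rates were examined by simulation for small samples in [7]. Large dimensional guarantees for quadratic rules rely instead on sparsity [8], finitely many spikes [9] or diverging separation [10]. Perturbation bounds for joint diagonalization, such as [11], require far less noise than is present when $N\asymp p$. To our knowledge, the sample size needed for classification in this model has not been determined.

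Our contributions are as follows.

- We construct a polynomial-time classifier with excess error $O(\sqrt{\mathcal H_+/N})$, where $\mathcal H_+\in[p,p^2]$ is an explicit function of the joint spectrum.
- We prove a converse for all classifiers, for every joint spectrum.
- For generic spectra the two bounds match, and give the following table.

| Number of classes (one arbitrary, the others generic) | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Samples per class needed to approach the Bayes error | $p^2$ | $p^{3/2}$ | $p\log p$ | $p$ |

The first entry is the familiar parameter count. The others measure the gain from pooling.

Several ingredients come from elsewhere. Our pooled matrix is the spectral localizer used by Loring [12] for almost commuting matrices. That weak disorder is harmless for Dirac operators above dimension two is a prediction of Fradkin [13]. An inverse-square sum also controls the edge eigenvectors of deformed Wigner matrices [14]. Our converse integrates by parts on the orthogonal group, as in Wahl's bounds for principal subspaces [15] and in the spirit of Mermin and Wagner [16]. The resolvent calculations use the Gaussian method of [17].

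Section II defines the classifier and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. Problem Statement

### A. Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_r$ for the spectral, Frobenius and Schatten norms. The $e_j$ are canonical basis vectors, and $\imath=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. They depend only on the number of classes, the priors, the bound $\kappa$ of Assumption 2, and any parameter declared fixed in a statement.

### B. Multiclass Discriminant Analysis

There are $K+1$ classes, with densities $f_k=\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^p$ and known priors $\pi_k>0$, $k=0,\dots,K$. Each class supplies $N$ independent training samples. We denote by $\epsilon$ the misclassification rate averaged over the training data, and by $\epsilon^*$ the Bayes error.

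Fix two classes $k<l$, and let $Q=\Sigma_l^{-1}-\Sigma_k^{-1}$ and $\delta=\mu_k-\mu_l$. Their log-odds $\ell=\log(\pi_kf_k/\pi_lf_l)$ is

$$\ell(x)=h(x)-\int hf_k+J+\log\frac{\pi_k}{\pi_l},\tag{1}$$

where

$$h(x)=\tfrac12(x-\mu_k)^TQ(x-\mu_k)+\delta^T\Sigma_l^{-1}(x-\mu_k),$$

$$J=\tfrac12\operatorname{tr}\phi(\Sigma_k^{1/2}Q\Sigma_k^{1/2})+\tfrac12\delta^T\Sigma_l^{-1}\delta.$$

Here $J$ is the Kullback–Leibler divergence, and $\phi(t)=t-\log(1+t)$ for $t\ge\kappa^{-2}-1$, extended continuously by a constant below that point.

RDA plugs the sample means into the Bayes rule, and replaces $\Sigma_k$ by

$$t_1\widehat\Sigma_k+t_2\sum_l\widehat\Sigma_l+t_3I_p,\qquad t_1,t_2\ge0,\quad t_3>0.\tag{2}$$

### C. Pooling with Anticommuting Weights

Let $q=2^K$ and, for $1\le k\le K$,

$$\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(K-k)}.$$

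These real symmetric matrices anticommute, and $\Gamma(v)=\sum_kv_k\Gamma_k$ satisfies $\Gamma(v)^2=|v|^2I_q$. A scalar combination of $K$ numbers vanishes on a hyperplane, whereas $\Gamma(v)$ vanishes only at $v=0$. This is the reason for using matrix weights.

Split each training set into four batches of size $n+1=\lfloor N/4\rfloor$. If $n<p$, classify arbitrarily. Otherwise, given the unbiased sample covariances of one batch and $z\in\mathcal B=[0,2\kappa]^K$, form

$$D(z)=\sum_{k=1}^K\Gamma_k\otimes\big(\widehat\Sigma_0^{-1/2}\widehat\Sigma_k\widehat\Sigma_0^{-1/2}-z_kI_p\big).$$

Let $R(z)$ be the average of the $q$ diagonal $p\times p$ blocks of $(I+pD(z)^2)^{-1}$. Take the span of the eigenvectors of $R(z)$ with eigenvalues at least $1/2$, and let $\mathcal U(z)$ be its image under $\widehat\Sigma_0^{-1/2}$.

The classifier has four steps. Superscripts indicate batches, and sample means and covariances without a superscript come from batch 1.

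1. With the grid $\mathcal Z=\mathcal B\cap(4\sqrt{Kp})^{-1}\mathbb Z^K$, form the space of matrices
$$\mathcal V=\operatorname{span}\{uv^T:\ u\in\mathcal U^{(1)}(z),\ v\in\mathcal U^{(2)}(z),\ z\in\mathcal Z\}.$$
2. For each pair $k<l$, let $\widehat\delta=\widehat\mu_k-\widehat\mu_l$. Let $\mathcal P$ be the orthogonal projection on $\mathcal V+\mathbb R\,\widehat\Sigma_0^{-1}\widehat\delta\widehat\delta^T\widehat\Sigma_0^{-1}$ for the inner product $\operatorname{tr}(A^T\widehat\Sigma_0B\widehat\Sigma_0)$. Let $\widehat Q$ be the symmetric part of $\mathcal P\widetilde Q$, where
$$\widetilde Q=\widehat\Sigma_l^{-1}\big(\widehat\Sigma_k^{(3)}-\widehat\Sigma_l^{(3)}\big)\widehat\Sigma_k^{-1}.$$
3. Plug $\widehat Q$ and the estimates of batch 1 into $h$ and $J$. In (1), replace the integral by the average $\bar h$ of $\widehat h$ over batch 4 of class $k$. Class $k$ beats class $l$ if the resulting $\widehat\ell(x)$ is positive, and loses otherwise.
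4. Assign $x$ to a class with the most wins.

There are $O(p^{K/2})$ grid points, so the cost is polynomial for fixed $K$.

## III. Main Results

### A. Technical Assumptions

**Assumption 1** *(Common components).* There is an unknown invertible matrix $W$ such that $W^T\Sigma_kW=\operatorname{diag}(a_{k1},\dots,a_{kp})$ for all $k$. We normalize $a_{0j}=1$.

**Assumption 2** *(Covariance scaling).* $K$ is fixed, and $\kappa^{-1}\le a_{kj}\le\kappa$ for a known constant $\kappa>1$.

Assumption 1 always holds for two classes. Assumption 2 bounds only ratios of variances. The means and the conditioning of $\Sigma_0$ are unrestricted.

Call $a_j=(a_{1j},\dots,a_{Kj})\in\mathbb R^K$ the *profile* of component $j$, and define

$$\mathcal H_i=\sum_{j=1}^p\frac1{|a_i-a_j|^2+1/p},\qquad \mathcal H_+=\max_i\mathcal H_i,\qquad \frac1{\mathcal H_-}=\frac1p\sum_i\frac1{\mathcal H_i}.$$

Then $p\le\mathcal H_-\le\mathcal H_+\le p^2$. We set $\alpha=\mathcal H_+/n$, so that $p/n\le\alpha$.

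The change of variables $x\mapsto W^Tx$ conjugates all the whitened sample covariances of a batch by one orthogonal matrix. It maps $\mathcal U(z)$ to $W^{-1}\mathcal U(z)$ and $\widehat Q$ to $W^{-1}\widehat QW^{-T}$, and leaves the decisions unchanged. We therefore take $W=I_p$ when analyzing the classifier.

### B. Deterministic Equivalent

Let $E_j=I_q\otimes e_j$, and define

$$P(z)=\sum_{k=1}^K\Gamma_k\otimes(\widehat\Sigma_k-z_k\widehat\Sigma_0),\qquad G=(P(z)-\imath\eta I)^{-1}.$$

The first result says that sampling noise displaces the profiles without blurring them at the scale $p^{-1/2}$. This holds even when the spectral norm of the noise does not tend to zero.

**Proposition 1.** *There is $c_0>0$ such that the following holds if $\alpha\le c_0$ and $\eta=p^{-1/2}$. There are deterministic points $z_j\in\mathcal B$ and maps $m_j:\mathcal B\to\mathbb R^K$ with $\frac12|z-z_j|\le|m_j(z)|\le2|z-z_j|$, such that for all $z\in\mathcal B$,*

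$$\mathbb E\|G\|_F^2\le C\mathcal H_+,\tag{3}$$

$$\mathbb E\big\|GE_j-E_j(\Gamma(m_j(z))-\imath\eta I)^{-1}\big\|_F^2\le C\alpha/\eta^2,\tag{4}$$

$$\mathbb E\|G\|_{2K}^{2K}\le C\sum_j(|z-z_j|^2+\eta^2)^{-K}.\tag{5}$$

As a consequence, $\mathcal V$ is small and nearly contains the quadratic part of every log-odds.

**Proposition 2.** *If $\alpha\le c_0$, then $\mathbb E\dim\mathcal V\le C\mathcal H_+$, and every deterministic diagonal matrix $Q$ satisfies*

$$\mathbb E\min_{V\in\mathcal V}\|Q-V\|_F^2\le C\alpha\|Q\|_F^2.$$

### C. Sample Complexity

**Theorem 1** *(Achievability). Under Assumptions 1 and 2, the classifier of Section II-C satisfies, for all $p$ and $N$,*

$$\epsilon-\epsilon^*\le C\sqrt{\mathcal H_+/N}.$$

For the converse, take any $K\ge0$ and any profiles satisfying Assumption 2. Fix $\tau>0$ and let $p\ge4\tau^2$. Draw $W$ uniformly from the orthogonal group, and draw independent uniform signs $\sigma_1,\dots,\sigma_p$. Let the classes $0,\dots,K$ be centered with covariances as in Assumption 1, so that $\Sigma_0=I_p$. Add a centered class $\star$ with

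$$\Sigma_\star=I_p+\frac{\tau}{\sqrt p}B,\qquad B=W\operatorname{diag}(\sigma)W^T.\tag{6}$$

Then $\|\Sigma_\star-\Sigma_0\|_F=\tau$, and the Bhattacharyya bound gives $\int\min(f_0,f_\star)\le e^{-c\tau^2}$ with an absolute constant $c$. For large $\tau$, the Bayes rule thus separates these two classes well.

**Theorem 2** *(Converse). Let $\varphi\in[0,1]$ be any function of the profiles, the $N$ training samples of each class, and a test point $x$. Then*

$$\big|\mathbb E[\varphi\mid x\sim f_\star]-\mathbb E[\varphi\mid x\sim f_0]\big|\le C(N/\mathcal H_-)^{1/8}.$$

Here $\mathcal H_-$ is computed without the class $\star$. Including that class changes each $\mathcal H_i$ by a factor of at most $1+4\tau^2$. The two theorems therefore identify the same sample size whenever $\mathcal H_+\asymp\mathcal H_-$, which is the case for generic spectra. Set

$$\nu_0=p^2,\qquad\nu_1=p^{3/2},\qquad\nu_2=p\log p,\qquad\nu_d=p\quad(d\ge3).$$

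**Theorem 3.** *Fix $0\le d<K$ and take equal priors. Draw the first $d$ coordinates of the $p$ profiles independently from a fixed bounded density on $[\kappa^{-1},\kappa]^d$. Given these, let $\mathcal R$ be the minimax value of $\epsilon-\epsilon^*$. The infimum is over all classifiers, and the supremum is over $W$, the means, and the remaining coordinates in $[\kappa^{-1},\kappa]$. As $p\to\infty$, with probability tending to one:*

1. *$\mathcal R\le C\sqrt{\nu_d/N}$, and the classifier of Section II-C achieves this bound without knowing $d$ or the profiles;*
2. *if $N/\nu_d\to0$, then $\mathcal R\ge\frac1{K+1}-o(1)$.*

The table in Section I is the case $d=K-1$. The scalar pooling (2) does not achieve the linear sample size.

**Proposition 3.** *In the model (6), let $N/p$ tend to a finite positive limit and fix the weights in (2). For every $K$, the error rates of RDA on the classes $0$ and $\star$ add up to at least $1-o(1)$.*

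*Special cases:*

1) *Double asymptotic regime.* With at most four classes, no fixed ratio $N/p$ allows any classifier to detect the difference (6). The limitation of RDA observed in [2] is then unavoidable. With five classes, four of them generic, the excess error is $O(\sqrt{p/N})$. The extra classes may be trivial to recognize, but their samples are what makes the difficult pair separable.

2) *Commuting covariances.* Suppose that the $\Sigma_k$ commute and have eigenvalues in $[\kappa^{-1},\kappa]$. A simulated white class can then serve as class $0$ in Steps 1 and 2 without entering the vote. The proof of Theorem 1 is pairwise and applies unchanged. For two commuting classes, one with generic eigenvalues, $N\gg p^{3/2}$ therefore suffices.

## IV. Proofs

### A. Gaussian Tools

We use three known results. Here $Z$ and $\widetilde Z$ are independent standard Gaussian arrays of the same size.

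- **(T1)** The Maurey–Pisier inequality [18, Thm. 2.2]. For a smooth vector-valued $F$ with polynomially bounded derivative, and a convex $\Psi$,
$$\mathbb E\Psi(F(Z)-\mathbb EF(Z))\le\mathbb E\Psi\big(\tfrac\pi2F'(Z)\widetilde Z\big).$$
- **(T2)** The noncommutative Khintchine inequality [19, Sec. 9.8], applied to the matrices $Ae_ie_j^TB$. For $2\le r<\infty$,
$$\mathbb E\|A\widetilde ZB\|_r\le C_r(\|A\|_r\|B\|_F+\|A\|_F\|B\|_r).$$
- **(T3)** If $Z$ is $p\times n$ with $p\le n$, its singular values are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [20].

### B. Proof of Proposition 1

Write $\widehat\Sigma_k=X_kX_k^T/n$, where $X_k=\Sigma_k^{1/2}Z_k$ is $p\times n$. Then

$$P=\sum_{k=0}^K\Gamma(b_k)\otimes\widehat\Sigma_k,\qquad b_0=-z,\quad b_k=e_k\ \ (k\ge1).$$

In Steps 1–4 we allow any $\eta\ge p^{-1/2}$, so that $1/(n\eta^2)\le\alpha$. Define

$$G_{jm}=E_j^TGE_m,\quad\bar G_j=\mathbb EG_{jj},\quad\omega_j=\mathbb E\|GE_j\|_F^2,\quad\theta=\frac1n\sum_j\omega_j,$$

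$$g_k=\frac1n\sum_ma_{km}G_{mm},\quad\bar g_k=\mathbb Eg_k,\quad S_k=I_q\otimes\widehat\Sigma_k,\quad\Lambda=1+\max_k\frac{\|Z_k\|}{\sqrt n}.$$

*Step 1: moments.* We have $dG=-G\,dP\,G$, $\|G\|\le1/\eta$ and $\|dP\|_F\le C\Lambda\|dZ\|_F/\sqrt n$. Let $f$ be $\|G\|_F$, $\|G\|_{2K}$ or $\|GE_j\|_F$. Then $|\nabla\log f|\le C\Lambda\sqrt\alpha$. Apply (T1) to $\log f$ with an exponential $\Psi$. By Jensen's inequality and (T3), for $1\le s\le4K$,

$$\mathbb Ef^s\le(\mathbb Ef)^s\,\mathbb Ee^{C\alpha\Lambda^2}\le C(\mathbb Ef)^s.$$

The Cauchy–Schwarz inequality then gives

$$\mathbb E\Lambda^4f^s\le C(\mathbb Ef)^s,\qquad1\le s\le2K.\tag{7}$$

In Steps 2 and 3 we assume that $\theta\le\theta_0$, a small constant. Step 4 removes this assumption.

*Step 2: a self-consistent equation.* Gaussian integration by parts in the entries of $X_k$ gives

$$\mathbb E(S_kG)_{jj}=a_{kj}\bar G_j-\mathbb E\big[g_k\Gamma(b_k)(S_kG)_{jj}\big]-\frac1n\mathbb E\sum_ma_{km}(GS_k)_{mj}\Gamma(b_k)G_{mj}.$$

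The last sum has norm at most $C\Lambda^2\|GE_j\|_F/\eta$. Each entry of $g_k$ has gradient at most $C\Lambda\|G\|_F/(n^{3/2}\eta)$, so (T1) and (7) yield $\mathbb E\|g_k-\bar g_k\|^2\le C/(n\eta)^2$. Using (7) again,

$$(I+\bar g_k\Gamma(b_k))\,\mathbb E(S_kG)_{jj}=a_{kj}\bar G_j+O\Big(\frac{\sqrt{\omega_j}}{n\eta}\Big).$$

Since $p\le n$, we have $\|\bar g_k\|\le\kappa\sqrt\theta$, so the first factor has a bounded inverse. Substitute into $\sum_k\Gamma(b_k)\mathbb E(S_kG)_{jj}-\imath\eta\bar G_j=I$. This gives

$$M_j\bar G_j=I+\Xi_j,\qquad\|\Xi_j\|\le\frac{C\sqrt{\omega_j}}{n\eta}\le C\alpha,\tag{8}$$

where

$$M_j=\sum_{k=0}^Ka_{kj}\Gamma(b_k)(I+\bar g_k\Gamma(b_k))^{-1}-\imath\eta I.$$

In particular $M_j$ is invertible, and $\|M_j^{-1}\|\le2\|\bar G_j\|\le2\sqrt{\omega_j}$.

*Step 3: the equation preserves the span of the weights.* Let $\mathcal C=\{\Gamma(v):v\in\mathbb R^K\}$, and let $[M]$ be the spectral-norm distance from $M$ to $\mathcal C$. Every invertible $M$ satisfies

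$$[M^{-1}]\le2\|M^{-1}\|^2[M].\tag{9}$$

If $[M]\|M^{-1}\|\le1/2$, this follows from the resolvent identity and $\Gamma(v)^{-1}=\Gamma(v)/|v|^2$. Otherwise it follows from $0\in\mathcal C$.

The product $(I+\Gamma(v)\Gamma(b))(I+\Gamma(b)\Gamma(v))$ equals $(1+2b^Tv+|b|^2|v|^2)I$. Hence

$$\Gamma(b)(I+\Gamma(v)\Gamma(b))^{-1}=\Gamma(\beta(b,v)),\qquad\beta(b,v)=\frac{b+|b|^2v}{1+2b^Tv+|b|^2|v|^2}.$$

Let $v_k$ have coordinates $q^{-1}\operatorname{Re}\operatorname{tr}(\Gamma_l\bar g_k)$. The map $\bar g_k\mapsto\Gamma(v_k)$ is a real-linear projection on $\mathcal C$ that does not increase the spectral norm. Put

$$\rho=\max_k\|\bar g_k-\Gamma(v_k)\|\le2\max_k[\bar g_k],\qquad m_j=\sum_{k=0}^Ka_{kj}\beta(b_k,v_k).$$

With $\bar M_j=\Gamma(m_j)-\imath\eta I$, we have $\|M_j-\bar M_j\|\le C\rho$. By (8) and (9),

$$[\bar G_j]\le C\|M_j^{-1}\|^2(\rho+\eta)+C\|M_j^{-1}\|\frac{\sqrt{\omega_j}}{n\eta}.\tag{10}$$

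The right side is at most $C\omega_j(\rho+\eta)$. Summing over $j$ gives $\rho\le C\theta(\rho+\eta)$, and so $\rho\le C\theta\eta$.

Let $r_j=(|m_j|^2+\eta^2)^{1/2}$. The matrix $\bar M_j/r_j$ is unitary. Therefore

$$\|M_j^{-1}\|\le2/r_j,\qquad\|\bar G_j-\bar M_j^{-1}\|\le C(\theta+\alpha)/r_j.\tag{11}$$

The identity $G-G^*=2\imath\eta G^*G$ gives

$$\eta\omega_j=\operatorname{Im}\operatorname{tr}\bar G_j\le q[\bar G_j],\tag{12}$$

because the elements of $\mathcal C$ are real. Combining (10)–(12) yields $\omega_j\le C/r_j^2+C\sqrt{\omega_j}/r_j$, that is, $\omega_j\le C/r_j^2$.

*Step 4: continuity.* We have $|\beta(b_k,v_k)-b_k|\le C\sqrt\theta$ and $a_{0j}=1$, so $|m_i-m_j|\ge|a_i-a_j|/2$. Choose $i$ minimizing $|m_i|$. Then $|m_j|\ge|a_i-a_j|/4$ for every $j$. We have proved that

$$\theta\le\theta_0\quad\Longrightarrow\quad\theta\le\frac Cn\sum_j\frac1{|a_i-a_j|^2+\eta^2}\le C\alpha.$$

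Take $c_0$ so small that $Cc_0<\theta_0$. Since $\theta$ is continuous in $\eta$ and vanishes as $\eta\to\infty$, the bound $\theta\le C\alpha$ holds for all $\eta\ge p^{-1/2}$. This proves (3).

*Step 5: the points $z_j$.* Now fix $\eta=p^{-1/2}$. The resolvent identity and (7) give

$$|v_k(z)-v_k(z')|\le\frac Cn\,\mathbb E\big[\Lambda^2\|G(z)\|_F\|G(z')\|_F\big]\,|z-z'|\le C\alpha|z-z'|.$$

The function $\beta(b,v)-b$ is smooth for small $v$ and vanishes at $v=0$. Hence $\psi_j(z)=m_j(z)-a_j+z$ has size and Lipschitz constant $O(\sqrt\alpha)$. The map $z\mapsto a_j+\psi_j(z)$ is thus a contraction of $\mathcal B$. Its fixed point $z_j$ satisfies $m_j(z_j)=0$, and the bounds on $|m_j(z)|$ follow.

*Step 6: fluctuations.* By (11) and (12), both $\omega_j$ and $\operatorname{Re}\operatorname{tr}((\bar M_j^{-1})^*\bar G_j)$ equal $q/r_j^2+O(\alpha/\eta^2)$. Also $\|\bar M_j^{-1}\|_F^2=q/r_j^2$. Expanding the square proves (4).

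The law of the sample covariances is invariant under sign changes of the $p$ coordinates. Hence $\mathbb EG_{jm}=0$ for $j\ne m$, and (11) gives $\|\mathbb EG\|_{2K}^{2K}\le C\sum_jr_j^{-2K}$.

Expand each $\Gamma(b_k)$ in matrix units. The derivative of $G$ in the direction $\widetilde Z$ becomes a sum of boundedly many terms $A\widetilde Z_kB$ and their transposes. In every Schatten norm, $\|A\|_r\le C\|G\|_r$ and $\|B\|_r\le C\Lambda\|G\|_r/\sqrt n$. By (T1), (T2), (7) and (3),

$$\mathbb E\|G-\mathbb EG\|_{2K}\le\frac C{\sqrt n}\,\mathbb E\big[\Lambda\|G\|_F\|G\|_{2K}\big]\le C\sqrt\alpha\,\mathbb E\|G\|_{2K}.$$

For small $c_0$ this implies $\mathbb E\|G\|_{2K}\le2\|\mathbb EG\|_{2K}$. A last use of (7) proves (5). ∎

### C. Proof of Proposition 2

Let $\zeta=\|\widehat\Sigma_0-I_p\|$. By (T3), $\mathbb E\zeta^2\le C\alpha$ and $\mathbb P(\zeta>1/2)\le Ce^{-cn}$. Put

$$T=(I+pD^2)^{-1}=S_0^{1/2}(S_0+pPS_0^{-1}P)^{-1}S_0^{1/2},\qquad T_0=(I+pP^2)^{-1}.$$

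Then $T_0=\eta^2G^*G=\eta\operatorname{Im}G$, where the imaginary part is taken entrywise. If $\zeta\le1/2$, the matrix $S_0+pPS_0^{-1}P$ lies between $(1+2\zeta)^{-1}T_0^{-1}$ and $(1+2\zeta)T_0^{-1}$. In that case $\|T\|_s\le3\|T_0\|_s$ for $s\ge1$, and $\|T-T_0\|\le C\zeta$. The latter bound is trivial when $\zeta>1/2$.

*Dimension.* For $s\ge1$, we have $\dim\mathcal U(z)\le2^s\|R\|_s^s\le2^s\|T\|_s^s$. Taking $s=1$ with (3), and $s=K$ with (5), gives

$$\max_z\mathbb E\dim\mathcal U(z)\le C\mathcal H_+/p,$$

$$\sum_{z\in\mathcal Z}\mathbb E\dim\mathcal U(z)\le C+C\sum_j\sum_{z\in\mathcal Z}(1+p|z-z_j|^2)^{-K}\le Cp.$$

In both bounds, the event $\zeta>1/2$ contributes at most $Cp|\mathcal Z|e^{-cn}\le C$. Since batches 1 and 2 are independent,

$$\mathbb E\dim\mathcal V\le\sum_{z\in\mathcal Z}(\mathbb E\dim\mathcal U(z))^2\le C\mathcal H_+.$$

*Approximation.* For each $j$, fix a grid point $z$ with $|z-z_j|\le\eta/4$. At this point $\lambda=\eta^2/r_j^2\ge4/5$. Taking imaginary parts in (4) gives $\mathbb E\|(T_0-\lambda I)E_j\|_F^2\le C\alpha$, and hence $\mathbb E|Re_j-\lambda e_j|^2\le C\alpha$.

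The component of $e_j$ along the eigenvalues of $R$ below $1/2$ has length at most $\frac{10}3|Re_j-\lambda e_j|$. The factor $\widehat\Sigma_0^{-1/2}$ adds at most $C\zeta$ to the distance from $e_j$ to $\mathcal U(z)$. The Euclidean projector $\Pi_j$ on this $\mathcal U(z)$ therefore satisfies

$$\mathbb E|\Pi_je_j-e_j|^2\le C\alpha.$$

Let $Y_j=(\Pi_j^{(1)}e_j)(\Pi_j^{(2)}e_j)^T-e_je_j^T$. Then $\mathbb E\|Y_j\|_F^2\le C\alpha$ and $Q+\sum_jQ_{jj}Y_j\in\mathcal V$. By sign symmetry, $\mathbb E\Pi_i$ and $\mathbb E\Pi_i\Pi_j$ are diagonal. Independence of the two batches then gives $\mathbb E\operatorname{tr}(Y_i^TY_j)=0$ for $i\ne j$. Thus

$$\mathbb E\Big\|\sum_jQ_{jj}Y_j\Big\|_F^2=\sum_jQ_{jj}^2\,\mathbb E\|Y_j\|_F^2\le C\alpha\|Q\|_F^2.\qquad∎$$

### D. Proof of Theorem 1

We may assume $n\ge p$ and $\alpha\le c_0$, since the claim is otherwise trivial. For batch 1, let

$$\xi=\max_k\big(\|\widehat\Sigma_k-\Sigma_k\|+|\widehat\mu_k-\mu_k|\big).$$

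Then $\mathbb E\xi^2\le C\alpha$, so the event $\xi>1/(2\kappa)$ has probability at most $C\alpha$. All expectations below are restricted to its complement. Fix $k<l$ and set

$$\Delta=1+\|\Sigma_k-\Sigma_l\|_F+|\delta|,\qquad A=\widehat Q-Q.$$

*The quadratic term.* The matrix $Q=\Sigma_l^{-1}(\Sigma_k-\Sigma_l)\Sigma_k^{-1}$ is diagonal, with $\|Q\|_F\le C\Delta$. Given batches 1 and 2, the mean of $\widetilde Q$ differs from $Q$ by at most $C\xi$ in spectral norm and $C\xi\Delta$ in Frobenius norm. Every linear form $\operatorname{tr}(V^T\widetilde Q)$ has conditional variance at most $C\|V\|_F^2/n$. The inner product defining $\mathcal P$ is equivalent to the Frobenius one. Proposition 2 therefore gives

$$\mathbb E\|A\|_F^2\le C\alpha\Delta^2+C\,\frac{1+\mathbb E\dim\mathcal V}n\le C\alpha\Delta^2.$$

The extra direction in the range of $\mathcal P$ ensures that $\widehat\delta^T\widehat Q\widehat\delta=\widehat\delta^T\widetilde Q\widehat\delta$. Hence $\mathbb E|\widehat\delta^TA\widehat\delta|\le C\sqrt\alpha\Delta^2$. Replacing $\widehat\delta$ by $\delta$ costs at most $C\Delta\|A\|_F$, so

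$$\mathbb E|\delta^TA\delta|\le C\sqrt\alpha\Delta^2.$$

*The log-odds.* Let $\chi=\|A\|_F+\xi\Delta$, so that $\mathbb E\chi^2\le C\alpha\Delta^2$. With $y=x-\mu_k$,

$$\widehat\ell(x)-\ell(x)=\tfrac12\big(y^TAy-\operatorname{tr}A\Sigma_k\big)+u^Ty+u_0,$$

where

$$u=\widehat Q(\mu_k-\widehat\mu_k)+\widehat\Sigma_l^{-1}\widehat\delta-\Sigma_l^{-1}\delta,\qquad u_0=\int\widehat hf_k-\bar h+\widehat J-J.$$

We have $|u|\le C\chi$. Given batches 1–3, the standard deviation of $\bar h$ is at most $C(\Delta+\chi)/\sqrt n$. The arguments of $\phi$ in $\widehat J$ and $J$ differ by at most $C\chi$ in Frobenius norm, and $|\phi'(t)|\le\kappa^2|t|$. The Hoffman–Wielandt inequality then yields $|\widehat J-J|\le C\chi(\Delta+\chi)$. Thus $\mathbb E|u_0|\le C\sqrt\alpha\Delta^2$.

Computing the mean and variance of $\widehat\ell-\ell$ under $f_k$ and $f_l$, we obtain

$$\mathbb E\|\widehat\ell-\ell\|_{L^2(f_k+f_l)}\le C\,\mathbb E\big(\Delta\chi+|\delta^TA\delta|+|u_0|\big)\le C\sqrt\alpha\Delta^2.\tag{13}$$

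*The margin.* Under either class, $\ell$ is a quadratic polynomial of a Gaussian vector. Its fourth central moment is at most $C\Delta^4$. Once $\Delta$ exceeds a constant, its mean has absolute value at least $2c\Delta^2$, so that $\mathbb P(|\ell|\le c\Delta^2)\le C\Delta^{-4}$. For all $\Delta$, it follows that

$$\big\|1/\max(1,|\ell|)\big\|_{L^2(f_k+f_l)}\le C\Delta^{-2}.\tag{14}$$

Let $\mathcal M_{kl}$ be the set of $x$ where the comparison of $k$ and $l$ disagrees with the Bayes rule. On this set $|\ell|\le|\widehat\ell-\ell|$, and so

$$|\pi_kf_k-\pi_lf_l|\le(f_k+f_l)\min(1,|\ell|)\le(f_k+f_l)\frac{|\widehat\ell-\ell|}{\max(1,|\ell|)}.$$

By (13), (14) and the Cauchy–Schwarz inequality,

$$\mathbb E\int_{\mathcal M_{kl}}|\pi_kf_k-\pi_lf_l|\le C\sqrt\alpha.$$

*The vote.* A class $\widehat k$ with the most wins beats every other class, either directly or through one intermediate class. Telescoping along this path gives

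$$\max_k\pi_kf_k-\pi_{\widehat k}f_{\widehat k}\le\sum_{k<l}\mathbf 1_{\mathcal M_{kl}}|\pi_kf_k-\pi_lf_l|.$$

Integrating over $x$ and the training data completes the proof. ∎

### E. Proof of Theorem 2

Let $\mathbb P_0$ and $\mathbb P_\star$ be the joint laws of the training data and $x$ in the two cases. Given the training data, let $B'$ be an independent draw from the posterior law of $B$. Set $t=p^{-1}\operatorname{tr}BB'\in[-1,1]$. Since $BB'$ is orthogonal, Gaussian integration over $x$ gives

$$1+\chi^2(\mathbb P_\star\|\mathbb P_0)=\mathbb E\det\Big(I-\frac{\tau^2}pBB'\Big)^{-1/2}=\mathbb E\exp\Big(\frac{\tau^2t}2+O(1/p)\Big).$$

The total variation distance therefore satisfies

$$\mathrm{TV}(\mathbb P_\star,\mathbb P_0)^2\le C(\mathbb E|t|+1/p).\tag{15}$$

Let $w_i$ be the columns of $W$, and let $F_{ij}=w_i^TB'w_j$. Then $\sum_{ij}F_{ij}^2=p$ and $t=p^{-1}\sum_i\sigma_iF_{ii}$. For $i\ne j$, let $\partial_{ij}$ be the derivative along the rotation $\dot w_i=w_j$, $\dot w_j=-w_i$, with $\sigma$, the data and $B'$ held fixed. We have

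$$\partial_{ij}F_{ij}=F_{jj}-F_{ii},\qquad|\partial_{ij}t|\le4|F_{ij}|/p.$$

The derivative of the training log-likelihood is

$$s_{ij}=\sum_k\sum_{x\text{ in class }k}(a_{kj}^{-1}-a_{ki}^{-1})(w_i^Tx)(w_j^Tx),$$

where the sum includes the class $\star$, with $a_{\star j}=1+\tau\sigma_j/\sqrt p$. Hence

$$\mathbb Es_{ij}^2\le CN(|a_i-a_j|^2+1/p).$$

Invariance of the Haar measure gives $\mathbb E\,\partial_{ij}\Psi=-\mathbb E\Psi s_{ij}$ for $\Psi$ smooth in $W$. With $\Psi=\sigma_itF_{ij}$, this reads

$$\mathbb E\big[\sigma_it(F_{ii}-F_{jj})\big]=\mathbb E\big[\sigma_iF_{ij}(\partial_{ij}t+ts_{ij})\big].\tag{16}$$

Choose the weights $c_{ij}=\mathcal H_i^{-1}(|a_i-a_j|^2+1/p)^{-1}$. They satisfy

$$\sum_jc_{ij}=1,\qquad\sum_jc_{ij}^2\le\frac p{\mathcal H_i},\qquad\sum_{j\ne i}c_{ij}^2\,\mathbb Es_{ij}^2\le\frac{CN}{\mathcal H_i}.$$

By the first property,

$$t=\frac1p\sum_{i\ne j}c_{ij}\sigma_i(F_{ii}-F_{jj})+\frac1p\sum_jF_{jj}\sum_ic_{ij}\sigma_i.$$

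Multiply by $t$ and apply (16) to the first sum. Then use the Cauchy–Schwarz inequality, $\sum_{ij}F_{ij}^2=p$ and the independence of the signs:

$$\mathbb Et^2\le\frac4p+(\mathbb Et^2)^{1/2}\Big[\Big(\frac1p\sum_{i\ne j}c_{ij}^2\mathbb Es_{ij}^2\Big)^{1/2}+\Big(\frac1p\sum_{ij}c_{ij}^2\Big)^{1/2}\Big].$$

Since $\mathcal H_-\le p^2$, this yields $\mathbb Et^2\le C(N+p)/\mathcal H_-$. By (15),

$$\mathrm{TV}\le C\big((N+p)/\mathcal H_-\big)^{1/4}.\tag{17}$$

As $\mathrm{TV}\le1$, the theorem follows when $N\ge p$.

If $N<p$, add $W$ to the training data, which can only increase the distance. Then (15) holds with $t=p^{-1}\sum_i\sigma_i\sigma_i'$. The terms are independent. Each has a nonnegative mean, bounded by the total variation distance between the two laws $\mathcal N(0,1\pm\tau/\sqrt p)^{\otimes N}$, which is at most $C\sqrt{N/p}$ by Pinsker's inequality. Thus $\mathrm{TV}\le C(N/p)^{1/4}$. The geometric mean of this bound and (17) is at most $C(N/\mathcal H_-)^{1/8}$. ∎

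### F. Proof of Theorem 3

In this proof, profiles and $\mathcal H_\pm$ refer to the first $d$ coordinates only. Adding coordinates decreases $\mathcal H_+$. For $d=0$ we have $\mathcal H_\pm=p^2$.

*Upper bound on $\mathcal H_+$.* Given $a_i$, the terms $j\ne i$ of $\mathcal H_i$ are independent. Their total mean is at most

$$Cp\int_0^C\frac{r^{d-1}\,dr}{r^2+1/p}\le C\nu_d.$$

By Chernoff's bound, a sum of independent variables in $[0,b]$ exceeds twice its mean plus $2b\log p$ with probability at most $p^{-2}$. For $d=1,2$, take $b=p$.

For $d\ge3$, the probability that some profile has six others within distance $p^{-2/5}$ is at most $p(Cp^{-1/5})^6\to0$. Outside this event, such terms contribute $O(p)$. The remaining terms are handled with $b=p^{4/5}$.

In all cases $\mathcal H_+\le C\nu_d$ with probability tending to one, and Theorem 1 gives the first claim.

*Lower bound on $\mathcal H_-$.* We show that $\mathcal H_-\ge c\nu_d$ for every configuration. Only $d=1,2$ need proof. Partition $\mathbb R^d$ into cubes of side $s\le1$, and let $n_i(s)$ count the profiles in the cube containing $a_i$. The sum $\sum_i1/n_i(s)$ is the number of occupied cubes, which is at most $Cs^{-d}$.

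For $d=1$, use $\mathcal H_i\ge\frac p2n_i(p^{-1/2})$. This gives $\mathcal H_-\ge cp^{3/2}$.

For $d=2$, let $s$ range over the $L\asymp\log p$ dyadic numbers in $[p^{-1/2},1]$. Summing a geometric series for each $j$ gives $\mathcal H_i\ge c\sum_sn_i(s)/s^2$. By the Cauchy–Schwarz inequality,

$$\sum_i\frac1{\mathcal H_i}\le\frac C{L^2}\sum_s\sum_i\frac{s^2}{n_i(s)}\le\frac CL,$$

and so $\mathcal H_-\ge cp\log p$.

*The minimax bound.* Apply (6) to the classes $0,\dots,d$, with $\star$ as class $d+1$. Give any remaining classes identity covariance and deterministic means that diverge from the origin and from each other. Their samples carry no information on $B$.

If $N/\nu_d\to0$, Theorem 2 shows that every classifier has average error at least $(1-o(1))/(K+1)$. On the other hand, by the law of large numbers, every pair other than $(0,\star)$ has diverging means or $\|\Sigma_k-\Sigma_l\|_F^2\ge cp$, with probability tending to one. The Bhattacharyya bound then gives

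$$\epsilon^*\le\sum_{k<l}\int\min(f_k,f_l)\le e^{-c\tau^2}+o(1).$$

Let $p\to\infty$ and then $\tau\to\infty$. ∎

### G. Proof of Proposition 3

Work in the basis $W$ and condition on the training data. The difference between the RDA scores of the classes $0$ and $\star$ has the form $g(x)=\frac12x^TMx+u^Tx+u_0$, where $M$ is the difference of the inverses of two matrices (2). Its variances under the two classes have ratio $1+O(p^{-1/2})$. Its means differ by

$$\frac\tau{2\sqrt p}\sum_j\sigma_jM_{jj}.\tag{18}$$

If $t_1=0$, then $M=0$, and $g$ is Gaussian with the same mean under both classes.

If $t_1>0$, then $\|M\|\le C$ and, with probability tending to one, $\|M\|_F\ge c\|\widehat\Sigma_0-\widehat\Sigma_\star\|_F\ge c\sqrt p$. The cumulant of $g$ of each order $r\ge3$ is at most $C_r\operatorname{Var}g$ in absolute value. Hence $g$ is asymptotically Gaussian, with standard deviation at least $c\sqrt p$. Let $M^0$ be the matrix obtained from the same Gaussian variables with $\tau=0$. It is bounded, it is independent of $\sigma$, and $\|M-M^0\|_F=O_{\mathbb P}(1)$. So (18) is $O_{\mathbb P}(1)$.

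In both cases, the probabilities of $g>0$ under the two classes differ by $o(1)$. RDA outputs $0$ only if $g\ge0$, and $\star$ only if $g\le0$. The claim follows. ∎

## V. Conclusion

For Gaussian classes with common components, the value of pooling is measured by an inverse-square sum over the joint spectrum. That sum is of order $p$ once the spectrum fills three dimensions. The Bayes error can then be approached with a training size proportional to the dimension, using anticommuting weights in place of the scalar weights of RDA.

The results identify the order of the required sample size. We do not claim that the exponents $1/2$ and $1/8$ in Theorems 1 and 2 are optimal, and the two bounds need not match for very inhomogeneous spectra. Non-Gaussian data and approximately shared components remain open.
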